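# Stabilization of Leader-Follower Networked Systems by Discounted Optimal Control: Exact Conditions Uniform over Noise Laws and Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when the optimal decentralized strategy for a discounted linear quadratic (LQ) cost stabilizes a leader-follower networked system (LFNS). The agents form a finite partial order along which dynamics and information propagate. The subsystems are stabilizable and the cost is detectable. Mean square stability is required uniformly over all disturbance laws with bounded second moments and all exogenous side information. Firstly, we prove that this property holds if and only if one Riccati closed loop is stable and a causal positive-real multiplier with the sparsity of the order exists. Secondly, when the order is a chain, the multiplier condition is replaced by finitely many linear matrix inequalities (LMIs). Thirdly, for a family of networks of two unrelated agents, the exact threshold is computed in terms of elliptic integrals. It follows that the stabilization condition is semialgebraic in all dimensions if and only if the order is a chain. Finally, for every discount factor $\gamma\in(0,1)$ and every $r\in(1,\gamma^{-1/2})$, this family contains a time-invariant problem with a nilpotent plant and stationary Gaussian measurements $y_i$ whose unique optimal strategy is $u_i(k)=r^ky_i(k)$.

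## I. Introduction

In a leader-follower network, an agent knows what its leaders know and acts on its followers. Such information is partially nested, so the LQ problem reduces to a convex static team [2], [3]. Explicit solutions are known for state feedback on two agents and on partial orders [4], [5], and for output feedback on chains [6], [7]. Structural results cover multitrees [8] and major-minor systems with non-Gaussian noise [9]. For local and remote controllers joined by a lossy link, stabilization conditions for undiscounted costs were obtained in [10], [11].

A discounted cost remains finite along growing trajectories, so an optimal strategy need not stabilize. For one controller, this issue was studied in [12]–[14]. In the centralized LQ case it is decided by the spectral radius of one matrix, whatever the noise law. Luo, Wang and Qi [1] posed the corresponding question for an LFNS. They considered one leader and one follower, with exact state measurements and independent white Gaussian noises. Their problem splits into two Riccati equations, and their conditions involve only the plant, the weights and the discount factor.

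Two questions are left open by this work. The splitting is lost when the noises are correlated over time or the agents have further sensors, and it is unclear whether stability survives. It is also lost when several followers hold correlated private information. We show that stability can fail in both situations, even though the Riccati closed loops are stable. We then give the exact conditions on the plant, the weights and the discount factor under which such a failure is impossible.

The results are as follows. They assume stabilizable subsystems and a detectable cost, and they concern stability uniformly over noise laws and exogenous signals.

1. For every finite hierarchy, Theorem 1 gives a necessary and sufficient condition, consisting of a Riccati test and a convex multiplier test.
2. For chains, including the network of [1], Theorem 2 gives an equivalent finite system of LMIs.
3. Theorem 3 solves the multiplier test exactly for a family with two unrelated agents. Beyond the threshold, the optimal gains can grow exponentially in time.
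4. Theorem 4 shows that chains are the only hierarchies with an exact semialgebraic test in all dimensions.

To our knowledge, no exact condition of this kind was known for two or more agents.

Several ideas are borrowed. Positive-real multipliers come from absolute stability theory [15], [16]. In static games, diagonal scalings give uniqueness of equilibrium under any information structure [17]. Using the agents' own actions as their signals is the device behind information-robust prediction in economics [18], [19]. The corner-flipping induction in Section IV comes from last-passage percolation [20]. A transcendental obstruction to algebraic tests appeared earlier in simultaneous stabilization [21].

Section II formulates the problem. Sections III, IV and V treat general hierarchies, chains and unrelated agents, respectively. Section VI returns to the network of [1], and Section VII concludes.

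**Notation:** $A^\top$, $A^*$ and $\rho(A)$ are the transpose, conjugate transpose and spectral radius of $A$. A matrix is Schur if $\rho(A)<1$. For a random vector $\xi$, $\|\xi\|^2=\mathbb E[\xi^\top\xi]$. The space $\ell_r$ consists of random sequences on $k\ge0$ with inner product $\langle V,V'\rangle_r=\sum_k r^{-2k}\mathbb E[V(k)^\top V'(k)]$ and finite norm. Such sequences are extended by zero to $k<0$. A series $\sum_tM_tz^{-t}$ acts by $(MV)(k)=\sum_tM_tV(k-t)$.

## II. Problem Formulation and Preliminaries

### A. Problem Formulation

The agents $0,\dots,N$ carry a partial order $\preceq$, called the *hierarchy*. Here $j\prec i$ means that $j$ leads $i$. A block matrix is *structured* if its $(i,j)$ block vanishes unless $j\preceq i$. Products and inverses of structured matrices are structured. The LFNS is

$$X(k+1)=AX(k)+BU(k)+W(k),\tag{1}$$

where $A$ and $B$ are structured, and $X,U,W$ have blocks $x_i,u_i,w_i$. For a target $X_d$ and $0<\gamma<1$, the cost is

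$$\mathcal J=\sum_{k=0}^\infty\gamma^k\Big(\|Q^{1/2}(X(k)-X_d(k))\|^2+\|R^{1/2}U(k)\|^2\Big).\tag{2}$$

**Assumption 1.** Each pair $(A_{ii},B_{ii})$ is stabilizable.

**Assumption 2.** $R>0$, $Q\ge0$, and $(A,Q^{1/2})$ is detectable.

Each agent $j$ may receive an exogenous signal $y_j$. The information set of agent $i$ is

$$\mathcal S_i(k)=\{x_j(0),\dots,x_j(k),\ y_j(0),\dots,y_j(k),\ u_j(0),\dots,u_j(k-1):\ j\preceq i\}.$$

By induction on $k$, this set generates the same $\sigma$-algebra as $x_j(0)$, $w_j(0),\dots,w_j(k-1)$ and $y_j(0),\dots,y_j(k)$ for $j\preceq i$, whatever the strategy. This leads to the following definition.

**Definition 1.** An *environment* consists of filtrations $\mathcal F_i(k)$, $k\geq0$, and random data $X(0),W,X_d$ with bounded second moments, such that

- $\mathcal F_j(k)\subseteq\mathcal F_i(k)$ whenever $j\preceq i$;
- $x_i(0)$ is $\mathcal F_i(0)$-measurable and $w_i(k)$ is $\mathcal F_i(k+1)$-measurable.

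It is *unforced* if $W=X_d=0$. A sequence is *adapted* if its $i$-th block at time $k$ is square integrable and $\mathcal F_i(k)$-measurable. A *strategy* is an adapted $U$.

Strategies may be nonlinear and time-varying. No independence or Gaussianity is assumed. The agents know the probabilistic model, so the optimal strategy depends on the environment.

**Definition 2.** The data $(A,B,Q,R,\gamma)$ are *universally stabilizing* if there are $C<\infty$ and $\lambda\in(0,1)$ such that, in every environment, the optimal strategy satisfies

$$\|X(k)\|+\|U(k)\|\le C\lambda^k\|X(0)\|+C\sum_{t\ge0}\lambda^{|k-t|}\big(\|W(t)\|+\|X_d(t)\|\big).\tag{3}$$

Future times occur in (3) because signals may predict future disturbances.

**Problem 1.** Under Assumptions 1 and 2, find necessary and sufficient conditions for the data to be universally stabilizing.

**Remark 1.** Noisy output feedback is included. Suppose the state measurements are replaced by outputs with a structured output matrix, detectable diagonal pairs and noise of bounded second moment. Run an observer with a block diagonal stabilizing gain. Its error and residual are bounded in mean square and do not depend on the strategy. The observer state obeys (1), the residuals serve as signals, and the error is absorbed into $X_d$.

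### B. Solvability of the Optimal Control Problem

Fix a block diagonal $K$ such that $\bar A=A+BK$ is Schur, and write $U=KX+V$. Then $U$ is adapted if and only if $V$ is. Put $r_0=\gamma^{-1/2}$ and

$$G(z)=\begin{bmatrix}Q^{1/2}(zI-\bar A)^{-1}B\\ R^{1/2}\big(I+K(zI-\bar A)^{-1}B\big)\end{bmatrix},\qquad G^\sim(z)=G\big(1/(\gamma z)\big)^\top,\qquad M=G^\sim G.\tag{4}$$

The function $M$ is analytic near the annulus $1\le|z|\le r_0$. It is Hermitian on $|z|=r_0$, but in general not on $|z|=1$.

The output $Z=(Q^{1/2}(X-X_d),R^{1/2}U)$ equals $GV+Z_0$, where $Z_0$ is the output for $V=0$. Let $\Pi_k$ condition the $i$-th block of a vector on $\mathcal F_i(k)$. The tower property gives

$$\Pi_kS^\top\Pi_{k'}=\Pi_kS^\top\qquad\text{for structured }S\text{ and }k'\ge k.\tag{5}$$

**Lemma 1.** Let Assumptions 1 and 2 hold, and fix an environment.

1) For every $b\in\ell_{r_0}$, the equation

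$$\Pi_k\big[(MV)(k)+b(k)\big]=0,\qquad k\ge0,\tag{6}$$

has a unique adapted solution $V\in\ell_{r_0}$, which depends continuously on $b$. The optimal strategy exists, is unique, and corresponds to $b=G^\sim Z_0$.

2) A strategy is optimal if and only if $X,U\in\ell_{r_0}$ and some adapted costate $\Theta\in\ell_{r_0}$ satisfies

$$\Theta(k)=\Pi_k\big[Q(X(k)-X_d(k))+\gamma A^\top\Theta(k+1)\big],\qquad 0=\Pi_k\big[RU(k)+\gamma B^\top\Theta(k+1)\big].\tag{7}$$

The costate is unique. It is bounded in mean square if $X$ and $U$ are.

*Proof.* Choose $L$ with $A-LQ^{1/2}$ Schur, and write (1) as

$$X(k+1)=(A-LQ^{1/2})X(k)+LQ^{1/2}X(k)+BU(k)+W(k).$$

This shows that finite cost implies $X,U,V\in\ell_{r_0}$. With zero data, it also gives $\|V\|_{r_0}\le C\|GV\|_{r_0}$. Hence $\mathcal J=\|GV+Z_0\|_{r_0}^2$ is a coercive quadratic function on the closed subspace of adapted sequences. The adjoint of $G$ in $\ell_{r_0}$ is $G^\sim$, and 1) follows.

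For 2), put

$$\Lambda(k)=\sum_{t\ge0}(\gamma\bar A^\top)^t\big[Q(X-X_d)+K^\top RU\big](k+t).$$

Then $(G^\sim Z)(k)=RU(k)+\gamma B^\top\Lambda(k+1)$. By (5), optimality is equivalent to the second equation of (7) with $\Theta(k)=\Pi_k\Lambda(k)$. Given the second equation, the first is equivalent to

$$\Theta(k)=\Pi_k\big[Q(X(k)-X_d(k))+K^\top RU(k)+\gamma\bar A^\top\Theta(k+1)\big].$$

By iteration and (5), the only solution of this recursion in $\ell_{r_0}$ is $\Pi_k\Lambda(k)$. Boundedness follows from the formula for $\Lambda$. ∎

Let $P\ge0$ be the solution of the centralized Riccati equation

$$P=Q+\gamma A^\top PA-H^\top\Psi H,\qquad \Psi=R+\gamma B^\top PB,\qquad H=\gamma\Psi^{-1}B^\top PA.\tag{8}$$

Standard LQ theory gives $\rho(A-BH)<r_0$. We shall use the return difference identity

$$M(z)=\Upsilon\big(1/(\gamma z)\big)^\top\Psi\,\Upsilon(z),\qquad \det\Upsilon(z)=\frac{\det(zI-A+BH)}{\det(zI-\bar A)},\tag{9}$$

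where $\Upsilon(z)=I+(K+H)(zI-\bar A)^{-1}B$. To verify it, note that (8) gives

$$X'^\top QX+U'^\top RU+\gamma(AX'+BU')^\top P(AX+BU)-X'^\top PX=(U'+HX')^\top\Psi(U+HX).$$

Insert $X=(zI-\bar A)^{-1}Bv$ and $U=KX+v$, and the same expressions at $1/(\gamma z)$ for the primed variables. The two terms containing $P$ on the left cancel.

## III. Stabilization Conditions for General Hierarchies

We first identify the obstruction. It is a persistent motion in which each agent's action is optimal given its beliefs about the others.

**Lemma 2.** Let Assumptions 1 and 2 hold. Let $V(k)$, $k\in\mathbb Z$, be a nonzero, zero-mean, stationary Gaussian process. Suppose that

$$\mathbb E\big[(DV)(0)^\top(MV)(0)\big]=0\tag{10}$$

for every polynomial $D$ in $z^{-1}$ with real structured coefficients. Consider the unforced environment with signals $y_i=v_i$ and initial state $X(0)=\sum_{t\ge1}\bar A^{t-1}BV(-t)$. Its optimal strategy is $U=KX+V$, and its optimal state is stationary and nonzero.

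*Proof.* Take $D$ with a single nonzero coefficient entry. Then (10) says that $(MV)_i(k)$ is uncorrelated with $v_j(s)$ for $j\preceq i$ and $s\le k$. By Gaussianity, $\Pi_k(MV)(k)=0$.

With the stated initial condition, the output of $U=KX+V$ is $Z(k)=(GV)(k)$ for $k\geq0$, where $G$ acts on the two-sided process. Thus $\Pi_k(G^\sim Z)(k)=0$, and Lemma 1 gives optimality. The state is a stable filter of $V$, so it is stationary. If $X(0)$ were zero, the optimal strategy would be zero, contradicting $V\ne0$. ∎

**Theorem 1.** Under Assumptions 1 and 2, the data are universally stabilizing if and only if the following two conditions hold:

1) $\rho(A-BH)<1$;

2) there is a polynomial $D(z)=\sum_{t=0}^qD_tz^{-t}$ with real structured coefficients such that

$$D(z)^*M(z)+M(z)^*D(z)>0\qquad\text{for all }|z|=1.\tag{11}$$

If 1) fails, the optimal state does not tend to zero in some deterministic unforced environment. If 2) fails, it is stationary and nonzero in some unforced Gaussian environment.

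*Proof.* *Necessity.* In a deterministic unforced environment, the information constraints are void and $X(k)=(A-BH)^kX(0)$. This proves the claims about 1).

Suppose 2) fails. The functions $D^*M+M^*D$ form a real subspace of the continuous Hermitian matrix functions on the unit circle. This subspace misses the open convex cone of positive definite functions. By the Hahn–Banach and Riesz theorems, there is a nonzero positive semidefinite matrix measure $\Phi$ with

$$\operatorname{Re}\int\operatorname{Tr}(D^*M\,d\Phi)=0\qquad\text{for all such }D.$$

Since $D$ and $M$ have real coefficients, the measure $E\mapsto\overline{\Phi(\bar E)}$ has the same property. Adding it to $\Phi$, we may assume that $\Phi$ is the spectral measure of a real, zero-mean, stationary Gaussian process $V$. The last display is then (10), and Lemma 2 applies.

*Sufficiency.* We first show that $D$ has a stable causal inverse. By 1) and (9), $\Upsilon$ is analytic and invertible on $|z|\ge1$, including infinity. Likewise $\Upsilon(1/(\gamma z))$ is analytic and invertible on $|z|\le1$. Thus $\det M$ has winding number zero on the unit circle.

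By (11), the segment from $D^*M$ to $I$ consists of invertible matrices. Hence $\det(D^*M)$ has winding number zero, and so has $\det D$. By the argument principle, $\det D$ has no zero in $|z|\ge1$, including infinity. Therefore $D^{-1}$ is a power series in $z^{-1}$ with structured, exponentially decaying coefficients.

Choose $\lambda<1$ so close to $1$ that $\lambda>\max\{\rho(\bar A),\sqrt\gamma\}$, that $D$ is invertible on $|z|\ge\lambda$, and that (11) holds on $\lambda\le|z|\le1/\lambda$. Fix an environment and $r\in\{\lambda,1/\lambda\}$. On adapted sequences in $\ell_r$, consider the bilinear form

$$a(V,V')=\langle MV,DV'\rangle_r.$$

By Parseval's identity it is bounded and coercive, with constants that do not depend on the environment. For $b\in\ell_r$, the Lax–Milgram theorem gives an adapted $V\in\ell_r$ with

$$\langle MV+b,DV'\rangle_r=0\quad\text{for all adapted }V'\in\ell_r,\qquad \|V\|_r\le C\|b\|_r.$$

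Both $D$ and $D^{-1}$ preserve adaptedness, so $DV'$ ranges over all adapted sequences in $\ell_r$. Thus $V$ solves (6). Since $\ell_r\subset\ell_{r_0}$, it is the solution given by Lemma 1.

If $b$ is supported at one time $t$, we obtain $\|V(k)\|\le Cr^{k-t}\|b(t)\|$ for both values of $r$. By linearity and continuity in $\ell_{r_0}$, for every $b\in\ell_{r_0}$,

$$\|V(k)\|\le C\sum_{t\ge0}\lambda^{|k-t|}\|b(t)\|.\tag{12}$$

The map from $(X(0),W,X_d)$ to $b=G^\sim Z_0$ and the map from $(X(0),W,V)$ to $(X,U)$ have deterministic, exponentially decaying kernels. Composing them with (12), and increasing $C$ and $\lambda<1$, gives (3). ∎

**Remark 2.** The theorem also determines the worst growth rate. For $1\le r<r_0$, the substitution $(X,U)=r^k(X',U')$ turns an unforced problem into one with data

$$(A/r,\ B/r,\ Q,\ R,\ \gamma r^2),\tag{13}$$

and replaces $M(z)$ by $M(rz)$. Hence $\|X(k)\|=o(r^k)$ in every unforced environment if and only if the data (13) satisfy 1) and 2).

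**Remark 3.** For fixed $(A,B,Q,R)$, the conditions hold for all $\gamma$ sufficiently close to $1$. Indeed, detectability gives $M=G^*G>0$ on the unit circle at $\gamma=1$, so $D=I$ works for nearby $\gamma$. Then $\det M$ has winding number zero, and (9) gives 1).

## IV. Finite-Dimensional Conditions for Chains

In this section $0\prec1\prec\dots\prec N$. A superscript $l$ denotes the subvector or principal submatrix belonging to agents $l,\dots,N$. On pairs $(X^l,\Theta^l)$, define

$$E_l=\begin{bmatrix}I&0\\ Q^l&\gamma (A^l)^\top\end{bmatrix},\qquad F_l=\begin{bmatrix}A^l&-\gamma B^l(R^l)^{-1}(B^l)^\top\\0&I\end{bmatrix}.$$

Let $J_l$ delete the blocks $x_l$ and $\theta_l$ from such a pair. Let $T_l$ be the coordinate embedding of the subspace $\{x_l=0\}$.

**Theorem 2.** Let Assumptions 1 and 2 hold, and let the hierarchy be a chain. The data are universally stabilizing if and only if $\rho(A-BH)<1$ and there are symmetric matrices $Y_0,\dots,Y_N$ such that

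$$E_l^\top Y_lE_l-F_l^\top Y_lF_l>0,\qquad T_l^\top\hat Y_lT_l>0,\qquad l=0,\dots,N,\tag{14}$$

where $\hat Y_l=J_l^\top Y_{l+1}J_l-Y_l$ for $l<N$ and $\hat Y_N=-Y_N$.

If (14) is infeasible, there is an unforced environment in which the optimal $\|X(k)\|$ is a positive constant. Its signals are generated by a finite-dimensional, time-invariant linear Gaussian model.

*Proof.* Write $\mathbb E_{l,k}=\mathbb E[\,\cdot\,|\mathcal F_l(k)]$ and $\Delta_{l,k}=\mathbb E_{l,k}-\mathbb E_{l-1,k}$, with $\mathbb E_{-1,k}=0$. For fixed $k$, the $\Delta_{l,k}$ are mutually orthogonal projections.

*Necessity.* The spectral radius condition follows from Theorem 1. Suppose (14) is infeasible. Separate the range of the linear map in (14) from the positive definite cone. This gives $\Sigma_l\ge0$ and $\Omega_l\ge0$, not all zero, with the range of $\Omega_l$ contained in $\{x_l=0\}$ and

$$F_l\Sigma_lF_l^\top+\Omega_l=J_{l-1}\Omega_{l-1}J_{l-1}^\top+E_l\Sigma_lE_l^\top.\tag{15}$$

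Terms with index $-1$ are zero. If all $\Sigma_l$ vanished, then (15) would force all $\Omega_l$ to vanish. Thus some $\Sigma_l\ne0$.

*Step 1: a Gaussian field.* Take the grid with vertices $(k,l)$, $k\ge0$, $-1\le l\le N$. The vertical edge from $(k,l-1)$ to $(k,l)$ will carry $\omega_l(k)\sim\mathcal N(0,\Sigma_l)$. The horizontal edge from $(k,l)$ to $(k+1,l)$ will carry $\nu_l(k)\sim\mathcal N(0,\Omega_l)$. In each cell we require

$$F_l\omega_l(k)+\nu_l(k)=J_{l-1}\nu_{l-1}(k)+E_l\omega_l(k+1).\tag{16}$$

Draw independently the left boundary $\omega_l(0)$, the top boundary $\nu_N(k)$, and one auxiliary standard Gaussian vector for each cell. Fill each column of cells from top to bottom, and then move to the next column.

When a cell is reached, its left and top variables are known. Draw its bottom and right variables from the law $\mathcal N(0,\Omega_{l-1})\otimes\mathcal N(0,\Sigma_l)$, conditioned on the right side of (16) taking the value of the left side. This can be done by a linear map of that value and the auxiliary vector, and the map does not depend on $k$. By (15), if the left and top variables are independent with the prescribed laws, so are the bottom and right variables.

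Call a path a *staircase* if it starts at $(0,-1)$, moves up or right, and eventually follows the top boundary. We claim that the variables on a staircase and the auxiliary vectors of the cells below it are mutually independent, with the prescribed laws. This holds for the staircase along the left and top boundaries. Every other staircase is reached from that one by finitely many steps, each replacing the left and top edges of a cell by its bottom and right edges. Each step preserves the claim.

Let $\mathcal F_l(k)$ be generated by the edge variables in the rectangle $[0,k]\times[-1,l]$. These $\sigma$-algebras increase in $k$ and in $l$. Consider the staircase

$$(0,-1)\to(0,l)\to(k,l)\to(k,N)\to\cdots.$$

The variables in the rectangle are functions of the first two legs and the auxiliary vectors inside the rectangle. The variables in $[k,\infty)\times[l,N]$ are functions of the remaining legs and the auxiliary vectors in that region. Consequently,

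$$\omega_j(k)\ (j>l)\ \text{ and }\ \nu_j(k)\ (j\ge l)\ \text{ are independent of }\mathcal F_l(k).\tag{17}$$

*Step 2: the optimal trajectory.* Split $\omega_l=(\chi_l,\vartheta_l)$ into its two halves. Padding each summand with zeros for agents $0,\dots,l-1$, set

$$(X(k),\Theta(k))=\sum_lE_l\omega_l(k),\qquad U(k)=-\gamma\sum_l(R^l)^{-1}(B^l)^\top\vartheta_l(k).$$

These sequences are adapted. Their second moments are constant, since the $\omega_l(k)$ for fixed $k$ lie on one staircase.

Take the blocks of agent $j$ in (16) and sum over $l\le j$. The $\nu$ terms telescope, leaving

$$(x_j,\theta_j)(k+1)=\sum_{l\le j}[F_l\omega_l(k)]_j+[\nu_j(k)]_j.\tag{18}$$

The $x_j$ block of $\nu_j$ is zero, so (1) holds with $W=0$. By (17) and (18),

$$\mathbb E_{i,k}\,\theta_j(k+1)=\sum_{l\le i}[\vartheta_l(k)]_j,\qquad j\ge i.\tag{19}$$

Also, $\mathbb E_{i,k}$ keeps exactly the summands $l\le i$ of $X(k)$ and $U(k)$. Row $i$ of (7) involves $\theta_j(k+1)$ only for $j\geq i$. It therefore holds term by term in $l\le i$, by the definitions of $E_l$ and $U$. Lemma 1 shows that $U$ is optimal.

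If $X(0)=0$, uniqueness in Lemma 1 gives $X=U=\Theta=0$. But (17) and (19) give $\omega_l(k)=\Delta_{l,k}(X^l(k),\Theta^l(k+1))$, so all $\Sigma_l$ would vanish. Thus $\|X(k)\|$ is a positive constant. The signals $y_l(k)=(\omega_l(k),\nu_l(k-1))$, with $\nu_l(-1)=0$, have the stated form.

*Sufficiency.* Suppose (14) holds. By Theorem 1, it suffices to exclude an unforced environment with a nonzero stationary optimal trajectory, as in Lemma 2. In such an environment, $\eta=(X,\Theta)$ is bounded in mean square by Lemma 1.

Put $\omega_l(k)=\Delta_{l,k}(X^l(k),\Theta^l(k+1))$. Apply $\Delta_{l,k}$ to the rows $i\ge l$ of (1) and (7). It annihilates $x_j(k)$ and $u_j(k)$ for $j<l$, and $\Delta_{l,k}\mathbb E_{i,k}=\Delta_{l,k}$. Eliminating the control gives

$$\Delta_{l,k}\eta^l(k)=E_l\omega_l(k),\qquad \Delta_{l,k}\eta^l(k+1)=F_l\omega_l(k).\tag{20}$$

Write $Y[\xi]=\mathbb E[\xi^\top Y\xi]$. Orthogonality and summation by parts give two expressions for the same quantity:

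$$\mathcal V(k,s):=\sum_lY_l\big[\Delta_{l,s}\eta^l(k)\big]=-\sum_l\hat Y_l\big[\mathbb E_{l,s}\eta^l(k)\big].$$

By the first expression, (14) and (20), there is $\delta>0$ such that

$$\mathcal V(k+1,k)\le\mathcal V(k,k)-\delta\sum_l\|\omega_l(k)\|^2\le\mathcal V(k,k)-\delta\|X(k)\|^2.$$

Next let $\nu_l=(\mathbb E_{l,k+1}-\mathbb E_{l,k})\eta^l(k+1)$. Since $W=0$, the state $x_l(k+1)$ is $\mathcal F_l(k)$-measurable, so $\nu_l$ lies in the range of $T_l$. By the second expression and (14),

$$\mathcal V(k+1,k+1)=\mathcal V(k+1,k)-\sum_l\hat Y_l[\nu_l]\le\mathcal V(k+1,k).$$

As $\mathcal V(k,k)$ is bounded, $\sum_k\|X(k)\|^2<\infty$. This is impossible for a nonzero stationary state. ∎

## V. The Exact Threshold for Two Unrelated Agents

### A. A Family of Networks

Consider agents $1$ and $2$, neither of which leads the other. Their plants are shift registers:

$$A_{11}=\begin{bmatrix}0&0\\1&0\end{bmatrix},\qquad B_{11}=\begin{bmatrix}1\\0\end{bmatrix},\qquad A_{22}=0,\qquad B_{22}=1.$$

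Fix $\gamma,p,c\in(0,1)$. Choose $\varepsilon>0$ small enough that, with $e=1-\varepsilon$, there are real $a_0,a_1$ satisfying

$$(a_0\pm\sqrt\gamma\,a_1)^2=(1-c^2/e)(1\mp\sqrt\gamma\,p)^2-\varepsilon.$$

Set

$$R=\varepsilon I,\qquad Q=\gamma^{-1}C_Q^\top C_Q,\qquad C_Q=\begin{bmatrix}a_0&a_1&0\\-cp\sqrt{\gamma/e}&c/\sqrt{\gamma e}&\sqrt e\end{bmatrix}.\tag{21}$$

Assumptions 1 and 2 hold because $A^2=0$. With $K=0$, substitution into (4) gives

$$M(z)=\begin{bmatrix}(1-p/z)(1-\gamma pz)&c\sqrt\gamma\,(z-p)\\ c\gamma^{-1/2}(1/z-\gamma p)&1\end{bmatrix}.\tag{22}$$

Thus $c$ measures the coupling of the two agents in the cost.

By (9), the nonzero eigenvalues of $A-BH$ are the zeros of $\det M=(1-c^2)(1-p/z)(1-\gamma pz)$ in $0<|z|<r_0$. Hence $\rho(A-BH)=p$. In the same way, the Riccati closed loops of the two single agents have spectral radii $p$ and $0$. All three are stable for every $c$.

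Let $\mathbf K(\kappa)=\int_0^{\pi/2}(1-\kappa^2\sin^2t)^{-1/2}dt$. For $1\le r<r_0$, define

$$\mu(\kappa)=\frac\pi2\,\frac{\mathbf K(\sqrt{1-\kappa^2})}{\mathbf K(\kappa)},\qquad \kappa_r=\frac{p(1-\gamma r^2)}{r(1-\gamma p^2)},\qquad c_*=\tanh\mu(\kappa_1).$$

We use the classical Grötzsch formula [22, Ch. II]: the unit disk slit along $[0,\kappa]$ is conformally equivalent to the annulus with radii $\exp(-\mu(\kappa))$ and $1$, and $\mu$ is strictly decreasing on $(0,1)$.

### B. Main Results

We work in the variable $\zeta=1/z$. On the unit circle, put $h=|1-p\zeta|/|1-\gamma p\zeta|$.

**Lemma 3.** There is a function $g$, analytic and zero-free near $|\zeta|\le1$ and with real Taylor coefficients, such that $\Gamma=g/h$ satisfies

$$2\operatorname{Re}\Gamma=c_*(1+|\Gamma|^2)\qquad\text{on }|\zeta|=1,\tag{23}$$

and $1-c_*\Gamma$ has winding number $-1$.

*Proof.* Let $\tau=\exp(-\mu(\kappa_1))$, and let $\mathcal B=\{\Gamma:|\Gamma-1|\le\tau|\Gamma+1|\}$. This is a disk in the right half-plane with center $1/c_*$, and its boundary is the circle (23).

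Let $\mathcal O$ be the complement of $\{\Gamma^2:\Gamma\in\mathcal B\}$ in the Riemann sphere. It is a Jordan domain with analytic boundary, it is symmetric under conjugation, and it contains $[-\infty,0]$. The map $s\mapsto(\sqrt s-1)/(\sqrt s+1)$ takes $\mathcal O\setminus[-\infty,0]$ conformally onto the annulus with radii $\tau$ and $1$.

Let $\psi$ be the Riemann map from the unit disk onto $\mathcal O$ with $\psi(\gamma p)=0$ and $\psi'(\gamma p)<0$. It commutes with conjugation and extends analytically across the circle. The preimage of $[-\infty,0]$ is a segment $[\gamma p,p']$, where $p'$ is the pole of $\psi$. Conformal invariance gives

$$\mu\Big(\frac{p'-\gamma p}{1-\gamma pp'}\Big)=\mu(\kappa_1)=\mu\Big(\frac{p-\gamma p}{1-\gamma p^2}\Big),$$

so $p'=p$.

On the circle, $h^2$ agrees with the rational function

$$\frac{(1-p\zeta)(\zeta-p)}{(1-\gamma p\zeta)(\zeta-\gamma p)}.$$

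Its zero and pole in the disk cancel the pole and zero of $\psi$. Thus $h^2\psi$ is analytic and zero-free near the closed disk, and positive at $\zeta=1$. Let $g$ be its square root with $g(1)>0$.

On the circle, $\Gamma$ is then the principal square root of $\psi$, which proves (23). Since $\psi$ maps the disk onto the exterior of a Jordan curve, $\Gamma$ goes once clockwise around $\mathcal B$. This gives the winding number. ∎

**Theorem 3.** For the network (21), the following statements hold.

1) The data are universally stabilizing if and only if

$$c<\tanh\mu\Big(\frac{p(1-\gamma)}{1-\gamma p^2}\Big).\tag{24}$$

2) Let $1\le r<\gamma^{-1/2}$ and $\tanh\mu(\kappa_r)<c<1$. There is an unforced Gaussian environment, whose signals $(y_1,y_2)$ are stationary with a rational positive definite spectral density, in which the unique optimal strategy is

$$u_i(k)=r^ky_i(k),\qquad i=1,2.\tag{25}$$

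*Proof.* Condition 1) of Theorem 1 holds, so only the multiplier is in question. A structured multiplier is diagonal, and we write it as

$$D=\operatorname{diag}\Big(d_1\frac{1-p\zeta}{1-\gamma p\zeta},\ \gamma d_2\Big).$$

Since (11) is strict, we may allow any $d_1,d_2$ that have real coefficients and are analytic near $|\zeta|\le1$.

Let $f=\sqrt\gamma(z-p)/(1-\gamma pz)$, so that $|f|^2=\gamma h^2$ on the circle. For $v\in\mathbb C^2$, put $\xi_1=(1-p\zeta)v_1$ and $\xi_2=fv_2$. By (22),

$$(Mv)_1=(1-\gamma pz)(\xi_1+c\xi_2),\qquad (Mv)_2=(\xi_2+c\xi_1)/f.$$

Therefore, on the circle,

$$\operatorname{Re}(v^*D^*Mv)=\operatorname{Re}\Big[d_1\xi_1\overline{(\xi_1+c\xi_2)}+d_2h^{-2}\xi_2\overline{(\xi_2+c\xi_1)}\Big].\tag{26}$$

With $\Gamma_1=d_1h$ and $\Gamma_2=d_2/h$, this form is positive definite exactly when

$$\operatorname{Re}\Gamma_1>0,\qquad 4\operatorname{Re}\Gamma_1\operatorname{Re}\Gamma_2>c^2|\Gamma_1+\bar\Gamma_2|^2.\tag{27}$$

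*Necessity of (24).* By (27), a multiplier for some $c\ge c_*$ is also a multiplier for $c_*$. So let $c=c_*$, and evaluate (26) at $\xi=(\Gamma,-1)$. Equation (23) can be written as

$$\bar\Gamma-c_*=-\Gamma(1-c_*\bar\Gamma).\tag{28}$$

Positivity of (26) therefore gives

$$\operatorname{Re}\Big[(d_2-g^2d_1)\,\overline{(1-c_*\Gamma)}\Big]>0\qquad\text{on }|\zeta|=1.$$

Thus $d_2-g^2d_1$ has the same winding number as $1-c_*\Gamma$, namely $-1$. This is impossible for a function analytic in the disk.

*Sufficiency of (24).* Take $d_1=1/g$ and $d_2=g$. Then $\Gamma_1=1/\Gamma$ and $\Gamma_2=\Gamma$, and (27) becomes $2\operatorname{Re}\Gamma>c(1+|\Gamma|^2)$. By (23), this holds for $c<c_*$.

*Proof of 2).* The scaling (13) preserves the form (22) and replaces $(\gamma,p)$ by $(\gamma r^2,p/r)$. This turns $\kappa_1$ into $\kappa_r$. By Lemma 2 with $K=0$, it therefore suffices to treat (22) with $c>c_*$, and to find a rational positive definite spectral density satisfying (10).

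For $\varphi=\sum_t\varphi_t\zeta^t$ with real, absolutely summable coefficients, put

$$\mathsf S\varphi=\varphi_0+\sum_{t\ge1}\varphi_{-t}(\zeta^t+\zeta^{-t}).$$

This is the unique real function for which $\mathsf S\varphi-\varphi$ contains only positive powers of $\zeta$. The operator $\mathsf S$ is continuous for the $\ell^1$ norm of the coefficients, and it preserves rationality.

By Lemma 3, $1-c_*\bar\Gamma=\pm\zeta\exp(\phi)$ with $\phi$ smooth and having real Fourier coefficients. Define

$$\sigma=h^2\exp(-\mathsf S\phi)>0,\qquad \beta_*=\sigma\Gamma,\qquad F=\pm\zeta\exp(\phi-\mathsf S\phi).$$

Then $F$ contains only positive powers of $\zeta$. By the definitions and (28),

$$\sigma/h^2-c_*\bar\beta_*/h^2=F,\qquad \sigma|\Gamma|^2-c_*\beta_*=-g^2F.$$

Hence $c_*\mathsf S(\bar\beta_*/h^2)=\sigma/h^2$ and $c_*\mathsf S\beta_*=\sigma|\Gamma|^2$. Since $c>c_*$, the matrix

$$\Phi_\beta=\begin{bmatrix}c\,\mathsf S\beta&-\beta\\-\bar\beta&c\,h^2\,\mathsf S(\bar\beta/h^2)\end{bmatrix}$$

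is positive definite on the circle for $\beta=\beta_*$. It remains so when $\beta$ is a sufficiently long Fourier truncation of $\beta_*$, and it is then rational.

Let $y$ be a zero-mean stationary Gaussian process such that $((1-p\zeta)y_1,fy_2)$ has spectral density $\Phi_\beta$. The density of $y$ is rational and positive definite. By (26), $\mathbb E[(Dy)(0)^\top(My)(0)]$ is the mean over the circle of

$$c\operatorname{Re}\Big[d_1(\mathsf S\beta-\beta)+d_2\big(\mathsf S(\bar\beta/h^2)-\bar\beta/h^2\big)\Big].$$

The bracket contains only positive powers of $\zeta$, so the mean is zero. This proves (10). ∎

**Remark 4.** In (25), the innovation of $y_i(k)$ is nondegenerate and enters $u_i(k)$ with gain $r^k$. For $r>1$, no linear time-invariant controller is optimal. This happens although the zero input brings the plant to rest in two steps, and the Riccati closed loops have spectral radius at most $p$, which can be arbitrarily small.

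**Theorem 4.** Fix a hierarchy. The set of universally stabilizing data satisfying Assumptions 1 and 2 is semialgebraic for every choice of state and input dimensions if and only if the hierarchy is a chain.

*Proof.* We use two facts from [23]. A set defined by polynomial equations and inequalities with real quantifiers is semialgebraic. A semialgebraic function of $p$ that tends to zero as $p\uparrow1$ is $O((1-p)^a)$ for some $a>0$.

For a chain, the assumptions and the conditions of Theorem 2 are formulas of the first kind.

Otherwise, choose two incomparable agents and give them the network (21) with $\gamma=1/2$. Give every other agent the scalar data $A_{ii}=0$ and $B_{ii}=Q_{ii}=R_{ii}=1$, with no coupling. Then $M$ is the direct sum of (22) and a positive constant matrix. A multiplier for the pair extends by the identity. Conversely, the principal block of a multiplier for the whole network is a diagonal multiplier for the pair. Hence the network is universally stabilizing exactly when $c<c_*(p)$.

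The data (21) are related to $(p,c)$ by semialgebraic conditions. If the set in the theorem were semialgebraic, then so would be the function $c_*(p)$. However, $1-\kappa_1$ is of order $1-p$, and $\mathbf K(\kappa)\sim\frac12\log\frac1{1-\kappa}$ as $\kappa\uparrow1$. Thus

$$c_*(p)\sim\frac{\pi^2}{2\log\big(1/(1-p)\big)}\qquad\text{as }p\uparrow1.$$

This contradicts the second fact. ∎

**Remark 5.** Already for one leader with two unrelated followers, no exact test can consist of algebraic Riccati equations, spectral radius bounds and LMIs with semialgebraic coefficients, if their number and size depend only on the dimensions. In particular, the degree $q$ in Theorem 1 cannot be bounded in terms of the dimensions.

## VI. Examples for One Leader and One Follower

Theorem 3 of [1] uses the inequality $(1-\gamma)P<Q+H^\top RH$ and its analogue for the follower's Riccati equation. These say that the two Riccati solutions are Lyapunov matrices for their closed loops. They are sufficient for stability under the independent white noises assumed there.

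**Example 1.** The inequalities are stated in [1] to be necessary as well, but they are not. Take $B=0$, $A_{10}=0$, $A_{00}=A_{11}=\left[\begin{smallmatrix}0&2\\0&0\end{smallmatrix}\right]$, $Q=I$, $R=I$ and $\gamma=1/2$. The optimal input is zero and the closed loop is nilpotent. Yet $P=I+\frac12A^\top A$ has eigenvalue $3$, so the first inequality fails.

**Example 2.** Outside the setting of [1], the inequalities are not sufficient either. Take $\gamma=1/2$, $Q=0.1I$, $R=\operatorname{diag}(0.01,1)$ and

$$x_0(k+1)=0,\qquad x_1(k+1)=3x_1(k)+u_0(k)+u_1(k).$$

Here $P=\operatorname{diag}(0.1,P_1)$ with $P_1=0.1+4.5P_1/(1+50.5P_1)$, so $0.1<P_1<0.19$. The nonzero centralized pole is $3/(1+50.5P_1)<1/2$. The follower's Riccati equation is $S=0.1+4.5S/(1+S/2)$, and its pole is $3/(1+S/2)<2/3$. Since $P$ and $A-BH$ are diagonal, both inequalities of [1] hold.

Now let $x_0(0)=0$ and $x_1(0)\sim\mathcal N(0,1)$. The follower sends $x_1(0)$ to the leader over an acknowledged lossy link. It arrives at an independent time $\tau$ with $\mathbb P(\tau>k)=(2/9)^k$. Define $\sigma>0$ and $s$ by

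$$\frac{\sigma^2}{1+\sigma}=\frac12\Big(\frac29\cdot0.1+\frac79P_1\Big),\qquad s=0.1+\frac{9\sigma}{1+\sigma}.$$

Then $\sigma<0.4$ and $\sigma=\gamma(\frac29s+\frac79P_1)$. For $k<\tau$, set

$$u_0=0,\qquad u_1=-\frac{3\sigma}{1+\sigma}x_1,\qquad\theta_0=0,\qquad\theta_1=sx_1.$$

For $k\ge\tau$, set $U=-HX$ and $\Theta=PX$.

On $\{\tau>k\}$ we have $\gamma\mathbb E[\theta_1(k+1)|\mathcal F_1(k)]=\sigma x_1(k+1)$, and the leader's conditional mean of this quantity is zero. Hence (7) holds on this event, and it holds on the complement by (8). Moreover,

$$\mathbb E\big[x_1(k)^2\,\mathbf 1_{\{\tau>k\}}\big]=\Big(\frac2{(1+\sigma)^2}\Big)^k.$$

The base lies strictly between $1$ and $1/\gamma=2$; it is about $1.13$. The state decays geometrically after $\tau$, so all sequences lie in $\ell_{r_0}$. By Lemma 1 the strategy is optimal, and its second moment diverges. The optimal control is thus stabilizing with a perfect link and with no link, but not with this lossy link. In particular, (14) is infeasible for these data.

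## VII. Conclusion

For an LFNS with stabilizable subsystems and a detectable discounted cost, we have characterized when the optimal decentralized strategy is stabilizing uniformly over noise laws and exogenous side information. The condition consists of a Riccati test and a structured multiplier test. It reduces to finitely many LMIs for chains, and for every other hierarchy it fails to be semialgebraic in some dimensions. When the condition fails, a particular environment may still give a stable closed loop. Exact tests for one prescribed environment, and for information that is not partially nested, are not treated here.
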